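\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PR}{\Pi_{\mathbb R}}
\newcommand{\PQ}{\Pi_{\mathbb Q}}
\newcommand{\RN}{\Pi_{\mathrm{RNIEP}}}
\newcommand{\SP}{\Pi_{\mathrm{SP}}}
\newcommand{\Su}{\Pi_{\mathrm{Su}}}
\newcommand{\PC}{\Pi_{\mathcal C}}

\title{NP-hardness of the real nonnegative inverse eigenvalue problem without Perron--Frobenius theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The real nonnegative inverse eigenvalue problem asks which lists of real numbers are spectra of nonnegative matrices. Borobia and Canogar showed that recognizing these lists is NP-hard, and that the same holds for every set of such lists that contains the Sule\u{\i}manova--Perfect lists. Their proof depends on the Perron--Frobenius theorem. We keep their reduction from the Partition Problem and show that this theorem is not needed. The Cayley--Hamilton identity reduces the matter to the fact that a nonnegative $2\times2$ matrix with a double eigenvalue is triangular. The proof uses only elementary linear algebra, with no limits and no spectral radius estimates.
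\end{abstract}

\section{Introduction}

For a real matrix or vector, we write $A\ge0$ if no entry is negative and $A>0$ if every entry is positive. A list $\Lambda=(\lambda_1,\dots,\lambda_n)$ of real numbers is \emph{realizable} if it consists of the eigenvalues, with algebraic multiplicities, of an $n\times n$ matrix $A\ge0$. Describing these lists is the \emph{real nonnegative inverse eigenvalue problem} (RNIEP); see \cite{JMPP} for a survey.

We use the notation of \cite{BC}. Lists are arranged in nonincreasing order, and $\Sigma(\Lambda)$ is the sum of the entries of $\Lambda$. Put
\begin{align*}
\PR&=\{\Lambda=(\lambda_1,\dots,\lambda_n): n\ge1,\ \lambda_1\ge\dots\ge\lambda_n\ge-\lambda_1,\ \Sigma(\Lambda)\ge0\},\\
\RN&=\{\Lambda\in\PR:\Lambda\text{ is realizable}\}.
\end{align*}

Borobia and Canogar \cite{BC} proved that membership in $\RN$ is NP-hard to decide. Their main theorem gives the same conclusion for every set $X$ with $\SP\subseteq X\subseteq\RN$, where $\SP$ is the set of Sule\u{\i}manova--Perfect lists defined below. They encode the Partition Problem in lists of sum zero that have a double positive entry and are otherwise negative. The decisive step is that a nonnegative matrix with such a spectrum becomes block triangular after its indices are reordered. They take this from the Perron--Frobenius theorem, by which the spectral radius of an irreducible nonnegative matrix is an algebraically simple eigenvalue. We know of no other proof of their result. It is quoted, for example, in Liu's recent work on the complexity of positive realization \cite{Liu}.

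Our purpose is to prove the theorem, for every such $X$, with this step replaced by a $2\times2$ computation. The reduction and the closing use of traces are those of \cite{BC}. What we add is the proof of Lemma~\ref{edge}. The negative eigenvalues contribute a factor with positive coefficients to the characteristic polynomial. This factor gives an explicit positive vector in the invariant plane of the double eigenvalue. The plane therefore meets the nonnegative orthant in a sector, and a discriminant shows that one edge of the sector is an eigenvector.

\section{The Sule\u{\i}manova--Perfect criterion}\label{criteria}

A \emph{criterion} $\mathcal C$ is a sufficient condition for realizability, and $\PC\subseteq\RN$ is the set of lists in $\PR$ that meet it. Write $\Lambda_1\cup\dots\cup\Lambda_k$ for the list obtained by merging $\Lambda_1,\dots,\Lambda_k$ and keeping repetitions. The criteria of Sule\u{\i}manova \cite{Su} and of Sule\u{\i}manova--Perfect \cite{Su,Pe} correspond to
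\begin{align*}
\Su&=\{(\lambda_1,\dots,\lambda_n)\in\PR:\lambda_i<0\text{ for all }i\ge2\},\\
\SP&=\{\Lambda\in\PR:\Lambda=\Lambda_1\cup\dots\cup\Lambda_k\text{ for some }\Lambda_1,\dots,\Lambda_k\in\Su\}.
\end{align*}

For completeness we recall why $\SP\subseteq\RN$. By taking direct sums, it is enough to realize a list $(\lambda,-b_1,\dots,-b_p)\in\Su$. Put $b_0=\lambda-b_1-\dots-b_p\ge0$ and $r=(b_0,\dots,b_p)$, and let $e_0,\dots,e_p$ be the standard row vectors. Let $B\ge0$ have rows $r+b_i(e_0-e_i)$ for $0\le i\le p$. Its row sums all equal $\lambda$, and
\[
(e_i-e_0)B=-b_i(e_i-e_0)\qquad(1\le i\le p).
\]
These $p$ left eigenvectors are independent and $\lambda\ge0$, so $B$ has the required spectrum. This is Paparella's matrix \cite[Corollary 3.5]{Pa} with $b_0$ added to its first column.

Several later criteria also satisfy $\SP\subseteq\PC\subseteq\RN$. They include those of Borobia, Soules (in extended form), Borobia--Moro--Soto, Soto and \v{S}migoc--Ellard, and the Perfect-$2^+$ criterion; see \cite{MPS,ES} and the summary in \cite[Section 2]{BC}. They serve here only as examples for Corollary~\ref{cor}.

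\section{The decision problems}

\subsubsection*{The $(X,\PR)$-Problem}

For $X\subseteq\PR$, this problem asks whether a given $\Lambda\in\PR$ lies in $X$. It is \emph{NP-hard} if every problem in NP has a polynomial-time many-one reduction to it. Our reduction produces lists of integers written in binary, so no model of computation with real numbers is involved.

\subsubsection*{The Partition Problem}

This problem asks whether a given nonempty list $L$ of positive integers can be written as $L=J\cup K$ with $\Sigma(J)=\Sigma(K)$. For example, $(3,2,1)$ is a yes-instance and $(1,1,1)$ is a no-instance. The only result of complexity theory that we use is Karp's theorem that this problem is NP-complete \cite{Ka}.

\section{Proof of NP-hardness}

\begin{lemma}\label{edge}
Let $A\ge0$ have characteristic polynomial $(t-s)^2(t+b_1)\cdots(t+b_n)$, where $s,b_1,\dots,b_n>0$. Then $A$ has a nonnegative eigenvector with a zero entry.
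\end{lemma}

\begin{proof}
The generalized eigenspace $V=\ker(A-sI)^2$ is an invariant plane, on which $A$ has characteristic polynomial $(t-s)^2$. By the Cayley--Hamilton identity, $V$ contains
\[
u=(A+b_1I)\cdots(A+b_nI)\mathbf 1\ \ge\ b_1\cdots b_n\mathbf 1\ >\ 0,
\]
where $\mathbf 1$ is the vector of ones. Complete $u$ to a basis $u,w$ of $V$, and let $m<M$ be the least and the greatest of the ratios $w_i/u_i$. Then
\[
x=w-mu,\qquad y=Mu-w
\]
form a basis of $V$. Both are nonnegative, each has a zero entry, and $x+y=(M-m)u>0$.

Write $Ax=\alpha x+\beta y$ and $Ay=\gamma x+\delta y$. At an index $i$ with $x_i=0$ we have $y_i>0$ and $\beta y_i=(Ax)_i\ge0$. Thus $\beta\ge0$, and likewise $\gamma\ge0$. The discriminant of the characteristic polynomial on $V$ is
\[
(\alpha-\delta)^2+4\beta\gamma=0.
\]
Hence $\beta=0$ or $\gamma=0$, that is, $x$ or $y$ is an eigenvector.
\end{proof}

For a list $L=(a_1,\dots,a_n)$ of positive integers, put $s=\Sigma(L)$ and
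\[
\phi(L)=(s,\,s,\,-2a_n,\dots,-2a_1).
\]
This is the list used in \cite{BC}, doubled to make it integral. Its sum is zero, so it lies in $\PR$ exactly when $2a_1\le s$.

\begin{lemma}\label{reduction}
Let $2a_1\le s$. If $L$ is a yes-instance of the Partition Problem, then $\phi(L)\in\SP$. If $\phi(L)$ is realizable, then $L$ is a yes-instance.
\end{lemma}

\begin{proof}
If $L=J\cup K$ with $\Sigma(J)=\Sigma(K)=s/2$, then $(s)\cup(-2J)$ and $(s)\cup(-2K)$ have sum zero and lie in $\Su$. Their union is $\phi(L)$.

Now let $A=(A_{ij})\ge0$ have spectrum $\phi(L)$, and let $x$ be the eigenvector given by Lemma~\ref{edge}. If $x_i=0$, then $\sum_jA_{ij}x_j=0$, so $A_{ij}=0$ whenever $x_j>0$. Placing the indices with $x_j>0$ first gives
\[
A=\begin{bmatrix}A_1&*\\0&A_2\end{bmatrix}
\]
with nonempty square blocks $A_1,A_2$. Their traces are nonnegative and add up to zero, so both vanish. Neither block can then have only negative eigenvalues, so each takes one copy of $s$. The other eigenvalues of $A_1$ add up to $-s$, and the corresponding $a_i$ add up to $s/2$.
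\end{proof}

\begin{theorem}[Borobia--Canogar]\label{main}
If $\SP\subseteq X\subseteq\RN$, then the $(X,\PR)$-Problem is NP-hard.
\end{theorem}

\begin{proof}
Let $L$ be an instance of the Partition Problem. If $2a_1>s$, then $L$ is a no-instance, and we replace it by the no-instance $(1,1,1)$. Now output $\phi(L)\in\PR$. This takes polynomial time, and by Lemma~\ref{reduction} the output lies in $X$ exactly when $L$ is a yes-instance.
\end{proof}

\begin{corollary}\label{cor}
The $(\RN,\PR)$-Problem is NP-hard. So is the $(\PC,\PR)$-Problem for every criterion $\mathcal C$ with $\SP\subseteq\PC$, including the Sule\u{\i}manova--Perfect criterion and those listed at the end of Section~\ref{criteria}.
\end{corollary}

\begin{proof}
We saw in Section~\ref{criteria} that $\SP\subseteq\RN$. Take $X=\RN$ or $X=\PC$ in Theorem~\ref{main}.
\end{proof}

\section{The version for rationals}

Let $\PQ$ consist of the lists in $\PR$ with rational entries, and define the $(X,\PQ)$-Problem by restricting the inputs to $\PQ$. Realizing matrices may still have arbitrary real entries. Since $\phi(L)$ is a list of integers, the proof of Theorem~\ref{main} also gives the rational form stated in \cite{BC}.

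\begin{theorem}
If $\SP\cap\PQ\subseteq X\subseteq\RN\cap\PQ$, then the $(X,\PQ)$-Problem is NP-hard.
\end{theorem}

\subsubsection*{Discussion}

The gain over \cite{BC} lies in what the proof depends on. The usual proofs of the Perron--Frobenius statement cited there first produce a nonnegative eigenvector by compactness, a fixed point theorem or a limit; see \cite{Mac} for a survey. They then show that this vector is positive, that its eigenvalue is the spectral radius, that the eigenspace is a line, and that no longer Jordan chain exists. All of this is replaced by the two paragraphs that prove Lemma~\ref{edge}.

The saving is possible because $u$ is given by a formula and need not be an eigenvector, and because the discriminant treats both Jordan forms on $V$ at once. The lemma never compares $s$ with the $b_i$. Its proof uses finitely many arithmetic operations and comparisons, and holds word for word over any ordered field. In contrast, the existence of a Perron eigenvector already fails over $\mathbb Q$, as $\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$ shows.

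\begin{example}
Let $C=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $A=\left[\begin{smallmatrix}C&\gamma I\\0&C\end{smallmatrix}\right]$ with $\gamma\ge0$. The spectrum of $A$ is $(1,1,-1,-1)$. The edges of the sector are spanned by $x=(1,1,0,0)^T$ and $y=(0,0,1,1)^T$, with $Ax=x$ and $Ay=\gamma x+y$. So both Jordan forms occur. When $\gamma>0$, only one edge is an eigenvector, and $A$ has no positive eigenvector.
\end{example}

Two devices in the proof are classical. Subtracting a multiple of a positive vector until an entry vanishes is a familiar step in proofs of the Perron--Frobenius theorem. The link between reducibility and eigenvectors on the boundary of the orthant is also standard, and Vandergraft \cite{Va} developed it for general cones. For a geometric proof of the full Perron--Frobenius theorem through the action of $A$ on rays, based on Brouwer's theorem, see Borobia and Tr\'{\i}as \cite{BT}.

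\end{document}
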